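\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\geq{\geqslant}
\renewcommand\leq{\leqslant}
\newcommand\Exp{\mathbb E}
\newcommand\eps{\varepsilon}
\newcommand\bill{\textit{bill}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Inefficient Energy Distribution in a Smart Grid:\\
  Lower Bounds on the Price of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Brihaye, Dhar, Geeraerts, Haddad and Monmege control $N$ houses that
  share solar energy by computing a Nash equilibrium of a multi-player
  game, in which each house schedules its tasks so as to minimise its
  bill. In all their experiments, the computed schedule was optimal
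  for the community. We determine, up to a constant factor, what this
  approach guarantees when deadlines are binding and tasks have
  arbitrary sizes. We construct instances with fewer than $2N$ time
  slots in which \emph{every} Nash equilibrium, pure or mixed, uses
  only a fraction $O(1/N)$ of the solar energy used by an optimal
  schedule. A fraction $\Omega(1/N)$ is always achieved. Changing the
  price curve does not help. For every monotone, unsubsidised and
  non-zero discount that depends only on the ratio of demand to
  surplus, all pure equilibria can fall below $3/N$ of the optimum if
  sellers are not paid, and below $2/\sqrt N$ however they are paid.
  Penalties that are a small fraction of the bill do not restore
  efficiency either. In contrast, the original billing guarantees a
  fraction independent of $N$ if the houses cannot observe each other,
  and billing by the Shapley value always admits a pure equilibrium
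  that achieves more than half of the optimum.
\end{abstract}

\section{Introduction}

When a system is made of agents with their own objectives, a natural
way to synthesise a controller is to compute a Nash equilibrium of a
multi-player game. Existence theorems ensure that there is something to
compute. They do not say whether the resulting controller serves the
purpose for which the system was built.

Brihaye, Dhar, Geeraerts, Haddad and Monmege~\cite{BDGHM16} follow this
approach for a group of houses with solar panels. They prove that
turn-based min-cost reachability games have pure Nash equilibria when
the total payoffs of finite plays are bounded from below. They then
design a bill that makes the neighbours' energy cheaper than imported
energy, and let the houses move in round-robin order so that their
theorem applies. The bill is meant to lead selfish houses to consume
what is produced locally. On the fifty instances that they report, with
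two to four houses, the computed strategies indeed lose nothing against
the optimum. It is natural to hope for a theorem behind this
observation, at least up to a constant factor and for a well-chosen
equilibrium. The ratio between the optimum and the best equilibrium is
known as the \emph{price of stability}~\cite{ADKTWR08}.
\medskip

We show that there is no such theorem. Throughout, deadlines are
binding, tasks have arbitrary sizes, and the number of time slots may
grow with the number $N$ of houses. With the billing
of~\cite{BDGHM16}, the worst-case price of stability for the solar
energy consumed is $\Theta(N)$, in the concurrent game as well as in
the round-robin game (Theorem~\ref{thm:main} and
Proposition~\ref{prop:floor}). This is the order of loss that one would
suffer by not sharing energy at all. Our instances have a single
equilibrium outcome, even in mixed strategies, so no better algorithm
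or retaliation mechanism can avoid the loss. A community that could be
almost self-sufficient may thus import almost all its energy
(Corollary~\ref{cor:import}).

We then examine the two obvious remedies. The first is to change the
price. For pure equilibria, the lower bound extends to every
\emph{uniform tariff}, that is, every monotone, unsubsidised and
non-zero discount determined by the ratio of demand to surplus. The
bound is $N/3$ when sellers are not paid, and $\sqrt N/2$ for any way
of paying them (Theorem~\ref{thm:uniform}). This class contains the
mid-market rate~\cite{LWZTCJ17} and supply-demand ratio
pricing~\cite{LYWLML17}, two standard rules for energy communities. The
second remedy, used in~\cite{BDGHM16}, is to fine a deviating house by
the amount of the bill that it can guarantee for itself. If these fines
are scaled down by a small factor $\lambda$, then in a large community
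they may enforce only a fraction $O(\sqrt\lambda)$ of the optimum
(Theorem~\ref{thm:fines}). Two other changes do work: hiding the moves
of the houses, and giving up uniform prices
(Propositions~\ref{prop:blind} and~\ref{prop:shapley}).
\medskip

The efficiency of billing rules has mostly been studied in games where
all decisions are taken at once, often with encouraging results. For
divisible loads and affine prices, hourly billing has a small constant
price of anarchy~\cite{JBGO17}, and in the energy market
of~\cite{FNLF26} equilibria are optimal. Further models of energy
communities and of batteries are analysed
in~\cite{SDB23,SMSKTH23,KLSS25}. A linear price of stability is known
for a different scheduling game, in which a machine serves one colour
of jobs at a time~\cite{RST26}. Closest in spirit to our work is the
study of sequential play initiated by Paes Leme, Syrgkanis and
Tardos~\cite{PST12}; see also~\cite{AHK16}. Sequential play can be far
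worse than simultaneous play in auctions~\cite{FLS13} and in
routing~\cite{CJKU19}. Those lower bounds concern subgame-perfect
equilibria. Here we must rule out every good Nash equilibrium,
including those sustained by non-credible threats, on which the method
of~\cite{BDGHM16} relies. We know of no earlier worst-case bound for
the game of~\cite{BDGHM16}, or for the class of uniform tariffs.

Our construction has the shape of Selten's chain-store
game~\cite{Sel78}, with one incumbent facing a sequence of entrants. It
uses the known principle that a single sanction, aimed at the first
offender in a fixed order, can deter everybody~\cite{KK09}. The work
lies in showing that a uniform price makes the incumbent \emph{strictly
prefer} to apply the sanction, whatever the others threaten to do. The
positive results use standard techniques, credited where they appear.

\section{Modelling}

We recall the model of~\cite[Section~3]{BDGHM16} and fix our
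conventions. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

\subsection{Tasks}

An \emph{instance} consists of houses $H_0,\ldots,H_{N-1}$ and finitely
many time slots $d=1,2,\ldots$ In slot $d$, every house produces the
same amount $p_d\geq0$ of energy, which cannot be stored. Each house
has finitely many \emph{tasks}. A task has a size and a \emph{window},
which is an interval of slots, and it must be run in exactly one slot
of its window. It is \emph{fixed} if its window is a single slot, and
\emph{flexible} otherwise. All amounts of energy are rational; our
instances can be made integral by scaling.

A \emph{schedule} $s$ assigns a slot to every task. Let $\ell_{i,d}$ be
the total size of the tasks that $H_i$ runs in slot $d$, and let
$L_d=\sum_i\ell_{i,d}$. The solar energy consumed is
\[W(s)=\sum_d\min(L_d,Np_d).\]
The rest of the demand is imported, so maximising $W$ is the same as
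minimising imports. We let $W^*=\max_sW(s)$, assume $W^*>0$, and call
$W(s)/W^*$ the \emph{efficiency} of $s$.

\subsection{Billing function}

The bill of a house is the sum of its bills over all slots. Consider
one slot and omit its index. Let $x_i=\ell_i-p$. House $H_i$ is a
\emph{buyer} if $x_i>0$ and a \emph{seller} if $x_i<0$. The
\emph{demand} of the slot is $C=\sum_ix_i^+$ and its \emph{surplus} is
$S=\sum_ix_i^-$. The surplus covers a fraction $\kappa=\min(1,S/C)$ of
the demand, where $\kappa=1$ if $C=0$.

We normalise the price of imported energy to $1$. Local energy has
price $P_{in}\in[0,1)$, and we let $\Delta=1-P_{in}$.
In~\cite{BDGHM16}, the buyers share the cost of the slot in proportion
to their demands, so each pays the unit price
$\kappa P_{in}+(1-\kappa)=1-\Delta\kappa$. (The formula there can also
be read with $S/C$ in place of $\kappa$, which allows negative prices.
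Example~\ref{ex:literal} treats that reading.)

More generally, a \emph{uniform tariff} is a non-increasing function
$\phi$ on the positive rationals, not identically zero, such that
\[0\leq\phi(y)\leq\min(1,1/y).\]
A buyer pays $(1-\phi(C/S))\,x_i$, or $x_i$ if $S=0$. We call
$\phi(C/S)\,x_i$ its \emph{rebate}. The upper bound on $\phi$ says that
buyers are not subsidised: the price is non-negative, and together they
pay at least for the imports. The tariff of~\cite{BDGHM16} is
\[\phi_0(y)=\Delta\min(1,1/y).\]

A \emph{remuneration} is an arbitrary rule that determines a payment to
each seller from the production and the loads of the slot. Two rules
occur explicitly in~\cite{BDGHM16}. In the experiments, sellers are
\emph{unpaid}. In the billing formula, they are paid \emph{at the
buyers' price} $1-\Delta\kappa$ per unit of surplus.

\subsection{Games and equilibria}

Each house minimises its bill in one of the following finite games.
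\begin{itemize}
\item In the \emph{concurrent game}, the slots are played one after the
  other. In each slot the houses simultaneously choose which tasks to
  run, knowing what happened in earlier slots.
\item In the \emph{round-robin game}, they choose within each slot in
  the order $H_0,\ldots,H_{N-1}$, knowing all earlier moves.
\item In the \emph{blind game}, each house schedules all its tasks
  without observing the others.
\end{itemize}
The first two are the games $G'$ and $G'_t$ of~\cite{BDGHM16}, and we
call them the \emph{dynamic games}. Deadlines are binding: a task still
pending in the last slot of its window is run in that slot. Without
this convention, one house could give everybody an infinite cost by
missing a deadline, and the guaranteed bills computed
in~\cite{BDGHM16} would be infinite.

A mixed strategy is a probability distribution over pure strategies. A
profile is a \emph{Nash equilibrium} if no house can lower its expected
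bill by changing its own strategy. Its efficiency is the expected
efficiency of its outcome. The round-robin game always has a pure Nash
equilibrium, as it is finite and has perfect information.

\section{Efficient Nash equilibria do not always exist}

The source of the inefficiency is that a house may prefer to run a task
in a \emph{more} crowded slot.

\begin{example}
  Take the tariff $\phi_0$ and a slot with surplus $10$, in which $H_0$
  has a fixed demand of $2$. If $H_0$ is the only buyer, adding a task
  of size $380$ raises its share of the surplus from $2$ to $10$, a
  gain of $8$. Suppose now that $H_1$ also demands $18$. The same task
  raises the share of $H_0$ from $1$ to $9.55$, a gain of $8.55$, and
  it lowers the share of $H_1$ from $9$ to $0.45$. If the task can
  obtain $8.3$ units elsewhere, then $H_0$ wants to run it here exactly
  when $H_1$ is present.
\end{example}

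We use this effect to keep many slots almost empty with a single task.

\begin{theorem}\label{thm:main}
  Consider the tariff $\phi_0$ with any $P_{in}\in[0,1)$, and let
  $N\geq3$. In each case below, there is an instance with $N$ houses,
  fewer than $2N$ slots and at most one flexible task per house, in
  which all Nash equilibria of both dynamic games, pure or mixed, yield
  the same schedule. The efficiency of this schedule is less than
  \begin{enumerate}
  \item[(a)] $3/N$, if sellers are unpaid;
  \item[(b)] $8/N$, if sellers are paid at the buyers' price and
    $N\geq8$;
  \item[(c)] $2/\sqrt N$, for any remuneration.
  \end{enumerate}
\end{theorem}

The next two subsections hold for every uniform tariff $\phi$. The
third chooses the parameters for $\phi_0$ and proves the theorem.

\subsection{Chains}

A \emph{chain} of length $n$, where $1\leq n<N$, has $2n+1$ slots. For
$1\leq j\leq n$, slot $2j-1$ is \emph{cloudy} and slot $2j$ is
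\emph{sunny}. Slot $2n+1$ is the \emph{last} slot. The flexible tasks
are as follows:
\begin{itemize}
\item the \emph{incumbent} $H_0$ has a \emph{large task} of size $M$,
  with window $[1,2n+1]$;
\item for $1\leq j\leq n$, the \emph{entrant} $H_j$ has a task of size
  $E$, with window $[2j-1,2j]$.
\end{itemize}
Each slot $d$ comes with a set $K_d$ of $k<N$ indices of houses. In a
\emph{dense} chain, $k=n+1$ and $K_d=\{0,\ldots,n\}$. In a
\emph{sparse} chain, $k=2$, $K_{2j-1}=K_{2j}=\{0,j\}$ and
$K_{2n+1}=\{0,n\}$. Each slot also has parameters $S_d>0$ and
$a_d\geq0$, subject to
\[S_{2n+1}=1\leq M\qquad\text{and}\qquad 1\leq S_{2j}\leq a_{2j}+E.\]
The production is $p_d=S_d/(N-k)$. In slot $d$, the incumbent has a
fixed task of size $p_d+a_d$, and every other house of $K_d$ has a
fixed task of size $p_d$. There are no other tasks.

Under any schedule, the houses of $K_d$ do not sell in slot $d$, and
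the other houses consume nothing there. Hence the surplus is always
$S_d$, and the demand is $a_d$ plus the sizes of the flexible tasks run
in the slot.

We compare two schedules, both of which run the large task in the last
slot. In $s^\star$ all entrants use their sunny slots, and in $s^\circ$
they all use their cloudy slots. Let $\xi=\max_j(a_{2j}+S_{2j-1})$.

\begin{lemma}\label{lem:eff}
  The efficiency of $s^\circ$ is at most $\rho+\xi$, where
  $\rho=\dfrac{kn/N+1}{n+1}$.
\end{lemma}
\begin{proof}
  Let $\beta=N/(N-k)\geq1$ and $\Sigma=\sum_jS_{2j}\geq n$. The total
  production of slot $d$ is $\beta S_d$. The schedule $s^\star$
  consumes all of it in the sunny slots and in the last slot, so
  $W^*\geq\beta(\Sigma+1)$. Under $s^\circ$, the load of slot $2j$ is
  $\beta S_{2j}k/N+a_{2j}$. Hence
  $W(s^\circ)\leq\beta(\Sigma k/N+n\xi+1)$. The claim follows because
  $(\Sigma k/N+1)/(\Sigma+1)$ decreases with $\Sigma$.
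\end{proof}

For $N\geq3$, we will often use the following two choices:
\begin{align}
  &\text{sparse, } n=N-1: &
  \rho&=\frac{3N-2}{N^2}<\frac3N;\label{eq:sparse}\\
  &\text{dense, } n=\lfloor\sqrt N\rfloor: &
  \rho&=\frac nN+\frac1{n+1}<\frac2{\sqrt N}.\label{eq:dense}
\end{align}

\subsection{Characterising the equilibrium outcomes of a chain}

Suppose that, in slot $d$, the entrant runs a flexible load
$e\in\{0,E\}$ and the incumbent runs a flexible load $m\in\{0,M\}$. The
rebate of the incumbent, and that of the entrant when $e=E$, are
\[A_d(e,m)=(a_d+m)\,\phi\Big(\frac{a_d+e+m}{S_d}\Big),\qquad
  B_d(m)=E\,\phi\Big(\frac{a_d+E+m}{S_d}\Big),\]
where $A_d(e,0)=0$ if $a_d=0$. We define
\[\eta_d=A_d(0,0)-A_d(E,0),\quad g_d=A_d(0,M)-A_d(0,0),\quad
  h_d=A_d(E,M)-A_d(E,0),\]
and $z=g_{2n+1}$. Thus $\eta_d$ is the harm that an entrant does to the
incumbent. The large task earns $g_d$ without the entrant, $h_d$ with
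the entrant, and $z$ in the last slot. If each entrant $H_j$ uses slot
$d_j$, the bill of the incumbent is
\begin{equation}\label{eq:bill}
  \text{constant}+\sum_{j=1}^n\eta_{d_j}-\Gamma,
\end{equation}
where $\Gamma$ is what the large task earns. Over all schedules, the
middle term varies by at most
\[\theta=\sum_{j=1}^n|\eta_{2j-1}-\eta_{2j}|.\]
This quantity bounds what the entrants can threaten the incumbent with.
We will make it negligible, by arranging that an entrant does about the
same harm in both of its slots.

The bill of an entrant is $E$, minus its rebate, minus its income as a
seller. Let $R$ be the largest difference between the incomes of one
entrant under two schedules. Note that $R=0$ if sellers are unpaid, and
also if the chain is dense.

\begin{lemma}\label{lem:deter}
  Suppose that, for some $\mu>0$ and all $1\leq j\leq n$,
  \begin{align}
    z&\geq\max(g_{2j-1},h_{2j-1},g_{2j})+\theta+\mu,\label{eq:wait}\\
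    h_{2j}&\geq z+\theta+\mu,\label{eq:fight}\\
    B_{2j-1}(0)&\geq B_{2j}(M)+R+\mu.\label{eq:yield}
  \end{align}
  Then the following hold in both dynamic games.
  \begin{enumerate}
  \item[(i)] If the outcome of a pure profile is not $s^\circ$, one of
    $H_0,\ldots,H_n$ can lower its bill by at least $\mu$.
  \item[(ii)] The schedule $s^\circ$ is the outcome of a pure Nash
    equilibrium.
  \item[(iii)] If moreover $\theta=0$ and $h_2>h_4>\cdots>h_{2n}$, then
    every mixed Nash equilibrium yields $s^\circ$ with probability one.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) We distinguish three cases, according to where the outcome places
  the large task.
  \begin{enumerate}
  \item It is run in a cloudy slot, or in a sunny slot without the
    entrant. The incumbent can instead always wait for the last slot.
    By \eqref{eq:bill} and \eqref{eq:wait}, this saves at least $\mu$,
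    however the others react.
  \item It is run in slot $2j$ together with the task of $H_j$. Then
    $H_j$ can instead use slot $2j-1$. In both games, the incumbent
    takes its decision for slot $2j-1$ without seeing that of $H_j$.
    So it still does not run the large task there, and $H_j$ obtains
    the rebate $B_{2j-1}(0)$. By \eqref{eq:yield}, this saves at least
    $\mu$.
  \item It is run in the last slot. As the outcome is not $s^\circ$,
    some $H_j$ uses slot $2j$. The incumbent can play as before until
    the end of slot $2j-1$, and then run the large task. The task of
    $H_j$ is still pending and must be run in slot $2j$, so
    $\Gamma=h_{2j}$. By \eqref{eq:bill} and \eqref{eq:fight}, this
    saves at least $\mu$.
  \end{enumerate}

  (ii) Let $\tau$ be the strategy that runs the large task in the first
  sunny slot $2j$ at whose start the flexible task of $H_j$ is pending,
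  and in the last slot if there is none. Let the incumbent play $\tau$
  and the entrants always use their cloudy slots. The outcome is
  $s^\circ$. No deviation is profitable, by \eqref{eq:wait} for the
  incumbent and by \eqref{eq:yield} for the entrants.

  (iii) As $\theta=0$, the bill of the incumbent is a constant minus
  $\Gamma$. Fix pure strategies of the other houses, and let $\tau'$ be
  a pure strategy whose outcome differs from that of $\tau$. Consider
  the first slot in which $\tau$ and $\tau'$ act differently. If $\tau$
  waits there, then $\tau'$ earns less than $z$ by \eqref{eq:wait},
  whereas $\tau$ always earns at least $z$. Otherwise, the slot is a
  sunny slot $2j$ and $\tau$ earns $h_{2j}$, which is more than can be
  earned in any later slot. In both cases, $\tau$ is strictly better
  than $\tau'$.

  In a mixed equilibrium, switching to $\tau$ is not profitable. So,
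  with probability one, the large task is run in the first sunny slot
  used by an entrant, or in the last slot if there is none. Suppose
  that some entrant uses its sunny slot with positive probability, and
  let $H_j$ be the first such entrant. Let it switch to always using
  its cloudy slot. For the pure profiles in which it already did so,
  the outcome is unchanged. Every other pure profile of positive
  probability falls under case~2 for $H_j$, which then saves at least
  $\mu$. This is a contradiction.
\end{proof}

\subsection{Choosing the parameters}

\begin{lemma}\label{lem:exact}
  Consider the tariff $\phi_0$ and rationals $0<\eta\leq\eps\leq1/2$
  and $\eta\leq\sigma\leq1/2$. Let $E=1+2\eps$ and $M=36/\eta$. For a
  sparse or dense chain of any length, the numbers $S_d$ and $a_d$ can
  be chosen so that
  \[a_d\leq2\eta/\eps,\qquad\xi\leq\sigma+4\eta/\eps,\qquad\theta=0,
    \qquad h_2>h_4>\cdots>h_{2n},\]
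  and so that \eqref{eq:wait}--\eqref{eq:yield} hold with
  $\mu=\Delta\eta/6$ whenever $R\leq\Delta(\sigma-\eta/3)$.
\end{lemma}
\begin{proof}
  In this proof, money is counted in multiples of $\Delta$, so a rebate
  equals the share of the surplus received. For $0\leq v<E$, let
  \[a(v)=\frac{\eta E}{E-v},\qquad
    S(v)=v+a(v)-\eta=\frac vE\,\big(E+a(v)\big),\qquad
    f(v)=\frac{v\,(E+a(v))}{E+a(v)+M}.\]
  The rational function $v-f(v)$ is zero at $0$ and positive at $1$, so
  it takes each value finitely often. We can therefore choose rationals
  $v_2,v_4,\ldots,v_{2n}$ in $[1+\eta/3,\,1+2\eta/3]$ such that
  $v_{2j}-f(v_{2j})$ strictly decreases with $j$. Let
  $v_{2j-1}=\sigma$. We set $a_d=a(v_d)$ and $S_d=S(v_d)$ for
  $d\leq2n$, and $a_{2n+1}=0$. Then $z=1$.

  Let $d\leq2n$. Since $\eta\leq v_d<E$ and $a_d\geq\eta$, we have
  $\max(a_d,v_d)\leq S_d<a_d+E\leq a_d+M$. So the parameters define a
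  chain, and the rebates are
  \[\begin{array}{lll}
      A_d(0,0)=a_d,\quad & A_d(E,0)=S_d-v_d=a_d-\eta,\quad & B_d(0)=v_d,\\[2pt]
      A_d(0,M)=S_d, & A_d(E,M)=S_d-f(v_d), & B_d(M)=f(v_d).
    \end{array}\]
  It follows that
  \[\eta_d=\eta,\qquad g_d=v_d-\eta,\qquad h_d=v_d-f(v_d).\]
  In particular, $\theta=0$ and the numbers $h_{2j}$ strictly decrease.

  From $E\leq2$ and $E-v_d\geq\eps$ we get $a_d\leq2\eta/\eps\leq2$,
  which gives the bound on $\xi$. As $v_d\leq3/2$, we also get
  $f(v_d)\leq6/M=\eta/6$. Now $g_{2j}\leq1-\eta/3$ and
  $g_{2j-1},h_{2j-1}\leq1/2$, which proves \eqref{eq:wait}. Next,
  $h_{2j}\geq1+\eta/6$, which is \eqref{eq:fight}. Finally,
  $B_{2j-1}(0)-B_{2j}(M)\geq\sigma-\eta/6$, which gives
  \eqref{eq:yield}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We use the chains of Lemma~\ref{lem:exact}. By
  Lemmas~\ref{lem:eff} and~\ref{lem:deter}, it suffices to check the
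  condition on $R$ and to bound $\rho+\xi$.

  For (a) and (c), take the chains \eqref{eq:sparse} and
  \eqref{eq:dense} respectively, with $\eps=1/2$ and $\sigma=\eta$.
  Then $R=0$ and $\xi\leq9\eta$, so any small enough $\eta$ will do.

  For (b), take the sparse chain with $n=\lfloor N/2\rfloor$,
  $\sigma=3/(N-2)\leq1/2$ and $\eta=\eps^2$. The income of $H_j$ is a
  constant plus
  \[\Delta\sum_{d\,:\,j\notin K_d}p_d\,(1-\kappa_d),
    \qquad\text{where }p_d=\frac{S_d}{N-2}.\]
  Each term of the sum lies between $0$ and $p_d$, and $n-1$ of the
  terms come from cloudy slots. In the absence of the large task, we
  have $\kappa_d\geq v_d/E$ in a sunny slot and $\kappa_d=1$ in the
  last slot. Counting the slot of the large task separately, we obtain
  \[\frac R\Delta\leq\frac1{N-2}\Big(\max_dS_d+(n-1)S(\sigma)
    +\sum_{i=1}^nS_{2i}\big(1-v_{2i}/E\big)\Big).\]
  As $\eps\to0$, we have $S_{2i}\to1$, $S(\sigma)\to\sigma$ and
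  $v_{2i}/E\to1$. The right-hand side thus tends to
  \[\frac{1+(n-1)\sigma}{N-2}\leq\frac\sigma3+\frac\sigma2<\sigma.\]
  So the condition on $R$ holds for small $\eps$. Since $n+1>N/2$, we
  have $\rho<4/N$. Since $N\geq8$, we have
  $\xi\leq\sigma+4\eps\leq4/N+4\eps$. Hence $\rho+\xi<8/N$ for small
  $\eps$.
\end{proof}

The loss is already substantial for the eight houses of the original
case study. With unpaid sellers, the chain \eqref{eq:sparse} with
$\eta=1/2000$ uses $15$ of the $96$ slots of the day, and its
equilibria have efficiency at most $22/64+9/2000<0.35$.

The bound can also be expressed in terms of imported energy.

\begin{corollary}\label{cor:import}
  Consider the tariff $\phi_0$ with any remuneration, and let
  $\delta>0$. There is an instance in which some schedule imports at
  most a fraction $\delta$ of the total size of the tasks, whereas
  every Nash equilibrium of either dynamic game imports at least a
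  fraction $1-\delta$.
\end{corollary}
\begin{proof}
  Take the dense chain of Lemma~\ref{lem:exact} with $n\geq2$,
  $N=n(n+1)$ and $\sigma=\eta=\eps^2$. Its only equilibrium outcome is
  $s^\circ$. The total size $D$ of the tasks is at least $n$. The
  schedule $s^\star$ imports nothing in a cloudy slot,
  $a_d+E-S_d=E-v_d+\eta\leq3\eps$ in a sunny slot, and less than $M$ in
  the last slot. It thus imports at most $(3\eps+M/n)D$. On the other
  hand, $W(s^\circ)/D\leq W(s^\circ)/W^*\leq2/(n+1)+5\eps$ by
  Lemma~\ref{lem:eff}. As $M$ does not depend on $n$, we can choose
  $\eps$ small and then $n$ large.
\end{proof}

Allowing negative imports in the billing formula does not avoid the
linear loss.

\begin{example}\label{ex:literal}
  Suppose that buyers pay $1-\Delta S/C$ per unit even when $C<S$. They
  then always share a rebate of $S$, counted in multiples of $\Delta$.
  Take the tasks of a sparse chain of length $1$, but with
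  $S_1=S_3=a_2=\sigma<1/3$, $S_2=E=1$, $a_1=a_3=0$ and $M=2/\sigma$.
  Neither $H_0$ nor $H_1$ ever sells. Consider a pure equilibrium of a
  dynamic game.

  By running the large task in slot $2$, the incumbent secures a total
  rebate of at least $1-\sigma/2$. If the entrant uses slot $2$, the
  other positions of the large task give at most $2\sigma$, so both
  tasks are in slot $2$. But then the entrant gets less than
  $\sigma/2$, and could get $\sigma$ in slot $1$. So the entrant uses
  slot $1$. The incumbent then gets $1$ by using slot $2$, and
  $1+\sigma$ by waiting for slot $3$. Hence no flexible task is run in
  slot $2$, and the efficiency is at most $2/N+3\sigma$.
\end{example}

\section{Other incentives}

\subsection{Changing the price}

One might blame Theorem~\ref{thm:main} on the shape of $\phi_0$. In
fact, no uniform tariff avoids the problem. We assume no continuity.

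\begin{theorem}\label{thm:uniform}
  Let $\phi$ be a uniform tariff and $N\geq3$. For any remuneration,
  there is an instance with $N$ houses and fewer than $2N$ slots in
  which both dynamic games have pure Nash equilibria, all of efficiency
  less than $2/\sqrt N$. If sellers are unpaid, the same holds with the
  bound $3/N$.
\end{theorem}
\begin{proof}
  Let $\psi(y)=y\,\phi(y)\leq\min(y,1)$. The buyers of a slot share the
  total rebate $S\,\psi(C/S)\leq S$ in proportion to their demands. Fix
  a rational $y_0$ with $\phi(y_0)>0$, so that $\psi$ is positive on
  $(0,y_0]$. Let $c=\liminf_{y\to\infty}\psi(y)$. All amounts of energy
  below are chosen rational.

  \smallskip\noindent\emph{Case $c=0$.} Choose
  $0<a\leq\min(y_0,1/N)$, and then $M\geq1$ with $\psi(a+M)<\psi(a)$.
  Take two slots, with $p_1=1/(N-1)$ and $p_2=0$. House $H_0$ has a
  fixed task of size $p_1+a$ in slot $1$, and a task of size $M$ with
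  window $[1,2]$. There are no other tasks, and $H_0$ never sells. Its
  rebate is $\psi(a+M)$ if it runs the flexible task in slot $1$, and
  $\psi(a)$ otherwise. So it uses slot $2$, and the efficiency is
  $(p_1+a)/(Np_1)<2/N$. This is below both bounds.

  \smallskip\noindent\emph{Case $c>0$.} Here $\phi$ is positive
  everywhere. We first show that, for all rational $\Lambda>0$ and all
  $\delta>0$, there are arbitrarily large $M$ such that
  \begin{equation}\label{eq:flat}
    |\psi(y)-\psi(M)|\leq\delta\quad\text{for all }y\in[M,M+\Lambda].
  \end{equation}
  By monotonicity of $\phi$, the values of $\psi$ on this interval lie
  between $M\phi(M+\Lambda)$ and $(M+\Lambda)\phi(M)$. These two
  numbers differ by at most $\psi(M)-\psi(M+\Lambda)+2\Lambda/M$. As
  $\psi\geq0$, infinitely many multiples $M$ of $\Lambda$ satisfy
  $\psi(M)-\psi(M+\Lambda)\leq\delta/2$. This proves \eqref{eq:flat}.

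  Take the chain \eqref{eq:dense} for the first claim and the chain
  \eqref{eq:sparse} for the second, so that $R=0$. We choose its
  parameters in the following order.
  \begin{enumerate}
  \item Choose $a\in(0,y_0]$ so small that $\eta=\psi(a)\leq a$
    satisfies $\eta+2\eta/\psi(y_0)\leq c/2$.
  \item Choose $a'\in(0,\eta/2]$. Let $\eta'=\psi(a')\in(0,\eta/2]$ and
    $\delta=\eta'/(2n+5)$.
  \item Choose $\sigma>0$ with $|\sigma\psi(y_0)-\eta|\leq\delta$. Then
    $\sigma\leq2\eta/\psi(y_0)$. Let $(S_d,a_d)$ be
    $(\sigma,\sigma y_0)$ in the cloudy slots, $(1,a)$ in the sunny
    slots, and $(1,a')$ in the last slot.
  \item Choose $E\geq1$ so large that
    $A_d(E,0)\leq a_dS_d/E\leq\delta$ for all $d\leq2n$. Let $b>0$ be
    the common value of the rebates $B_{2j-1}(0)$, and let
    $\mu=\min(\delta,b/2)$.
  \item Choose $M\geq1$ satisfying \eqref{eq:flat} for $\Lambda=a+E$,
    and so large that $E/M\leq\mu$ and $r=\psi(M)\geq c/2$.
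  \end{enumerate}
  We have $\eta_{2j}\in[\eta-\delta,\eta]$ and
  $\eta_{2j-1}\in[\eta-2\delta,\eta+\delta]$, so $\theta\leq2n\delta$.
  We also have $B_{2j}(M)\leq E/M\leq\mu$, which gives
  \eqref{eq:yield} because $b\geq2\mu$. The earnings of the large task
  satisfy
  \begin{align*}
    z&=\psi(M+a')-\eta'\in[r-\eta'-\delta,\ r-\eta'+\delta],\\
    g_{2j}&=\psi(M+a)-\eta\leq r-2\eta'+\delta,\\
    \max(g_{2j-1},h_{2j-1})&\leq\sigma\leq c/2-\eta\leq r-2\eta',\\
    h_{2j}&=\psi(M+a+E)-B_{2j}(M)-A_{2j}(E,0)\geq r-3\delta.
  \end{align*}
  Hence both $z-\max(g_{2j-1},h_{2j-1},g_{2j})$ and $h_{2j}-z$ are at
  least $\eta'-4\delta=(2n+1)\delta\geq\theta+\mu$. This proves
  \eqref{eq:wait} and \eqref{eq:fight}. By Lemma~\ref{lem:deter}, pure
  equilibria exist and all yield $s^\circ$. Finally,
  $\xi=a+\sigma\leq a+2a/\psi(y_0)$ can be made arbitrarily small in
  the first step, and Lemma~\ref{lem:eff} concludes.
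\end{proof}

\subsection{Penalties}

Let $\bill_i$ be the least bill that $H_i$ can ensure with a pure
strategy against all the other houses. The controller
of~\cite{BDGHM16} uses $\bill_i$ as a fine for deviating. We ask
whether a much smaller fine would do. A schedule is
\emph{$\lambda$-enforceable} if it is the outcome of a pure profile in
which no house $H_i$ can lower its bill by more than
$\lambda\,|\bill_i|$. This allows the controller to combine a total
fine of that amount with any form of retaliation.

\begin{theorem}\label{thm:fines}
  Consider the tariff $\phi_0$ with any remuneration. Let $n\geq2$,
  $N\geq n(n+1)$ and $0\leq\lambda<\Delta/(240n^2)$. There is an
  instance with $N$ houses in which, for both dynamic games, every
  $\lambda$-enforceable schedule has efficiency less than $11/n$.
\end{theorem}
\begin{proof}
  Take the dense chain of length $n$ from Lemma~\ref{lem:exact}, with
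  $\eps=1/2$ and $\sigma=\eta=1/n$. Then $\rho\leq2/(n+1)$ and
  $\xi\leq9/n$, so $s^\circ$ has efficiency less than $11/n$. The
  houses $H_0,\ldots,H_n$ never sell, so their bills are non-negative.
  Under any schedule, an entrant pays at most $2$, and the incumbent
  pays at most $M+\sum_da_d\leq36n+8\leq40n$. For these houses,
  $\lambda\,|\bill_i|<\Delta/(6n)=\mu$. By Lemma~\ref{lem:deter}(i), no
  schedule other than $s^\circ$ is $\lambda$-enforceable.
\end{proof}

Thus the efficiency that such fines guarantee for all $N$ is
$O(\sqrt{\lambda/\Delta})$. The theorem makes no claim about the full
fine $\lambda=1$.

\section{What can be guaranteed}

In this section, $s^*$ is an optimal schedule, with loads
$\ell^*_{i,d}$ and $L^*_d$. We write $D_i$ for the total size of the
tasks of $H_i$.

\subsection{Matching bounds}

A billing is \emph{sound} if, in every slot, each house $H_i$ pays at
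most $x_i^+$ and the bills add up to at least the cost of the imports.
Every uniform tariff with unpaid sellers is sound. The next result
shows that the bounds $3/N$ and $8/N$ are tight up to constant factors.

\begin{proposition}\label{prop:floor}
  In each of the three games, every Nash equilibrium has efficiency at
  least $1/N$ if the billing is sound, and at least $1/(2N)$ for
  $\phi_0$ with sellers paid at the buyers' price.
\end{proposition}
\begin{proof}
  For a sound billing, let $u_i$ be $D_i$ minus the bill of $H_i$, and
  let $\alpha=1$. Then, for every schedule,
  \begin{equation}\label{eq:u}
    u_i\geq\sum_d\min(\ell_{i,d},p_d)\qquad\text{and}\qquad
    \sum_iu_i\leq\alpha W.
  \end{equation}
  In the second case, the bill is $\sum_d(1-\Delta\kappa_d)x_{i,d}$. As
  $\sum_dx_{i,d}$ does not depend on the schedule, the bill is a
  constant minus $\Delta u_i$, where now
  \[u_i=\sum_d(p_d+\kappa_dx_{i,d})
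    =\sum_d\Big(\min(\ell_{i,d},p_d)+\kappa_dx_{i,d}^+
    +(1-\kappa_d)x_{i,d}^-\Big).\]
  Summed over the houses, the first two terms give $\min(L_d,Np_d)$.
  The third gives at most $Np_d$, and it vanishes unless $L_d>Np_d$. So
  \eqref{eq:u} holds with $\alpha=2$.

  In both cases $H_i$ maximises $u_i$, and it can always follow its
  part of $s^*$. In an equilibrium, therefore,
  \[\alpha\,\Exp[W]\geq\sum_i\Exp[u_i]
    \geq\sum_d\sum_i\min(\ell^*_{i,d},p_d)
    \geq\sum_d\min(L^*_d,p_d)\geq W^*/N.\qedhere\]
\end{proof}

\subsection{Hiding the moves}

In a chain, the incumbent needs to see whether an entrant has waited.
Without such observations, Vetta's argument for valid utility
games~\cite{Vet02} applies.

\begin{proposition}\label{prop:blind}
  Under the tariff $\phi_0$, every mixed Nash equilibrium of the blind
  game has efficiency at least $\Delta/(1+\Delta)$ if sellers are
  unpaid, and at least $1/3$ if they are paid at the buyers' price.
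\end{proposition}
\begin{proof}
  Keep $u_i$ and $\alpha$ from the previous proof. Let $\gamma=\Delta$
  in the first case and $\gamma=1$ in the second. The solar energy that
  $H_i$ receives in slot $d$ is
  $w_{i,d}=\min(\ell_{i,d},p_d)+\kappa_dx^+_{i,d}$, and
  $u_i\geq\gamma\sum_dw_{i,d}$. In each slot, either all loads are met
  or all the production is consumed, and no house receives more than
  its load. So, if $H_i$ alone switches from a schedule $s$ to its part
  of $s^*$, it receives at least $\min(\ell^*_{i,d},(Np_d-L_d)^+)$ in
  slot $d$. The sum of these amounts over $i$ is at least
  \[\min\big(L^*_d,(Np_d-L_d)^+\big)\geq\min(L^*_d,Np_d)-\min(L_d,Np_d).\]
  In an equilibrium, none of these switches is profitable. Hence
  $\alpha\,\Exp[W]\geq\gamma\,(W^*-\Exp[W])$, and the efficiency is at
  least $\gamma/(\alpha+\gamma)$.
\end{proof}

For fixed prices, on the instances of Theorem~\ref{thm:main}(a)
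and~(b), the \emph{worst} equilibrium of the blind game is thus
$\Omega(N)$ times better than the \emph{best} equilibrium of either
dynamic game.

\subsection{Giving up uniform prices}

Under \emph{Shapley billing}, each house pays, in slot $d$, its Shapley
value in the cost game $Q\mapsto(\sum_{i\in Q}x_{i,d})^+$. This billing
is sound: the bills add up exactly to the cost of the imports, and each
marginal cost of $H_i$ is at most $x_{i,d}^+$. We analyse it with the
usual potential method~\cite{ADKTWR08,MW13}.

\begin{proposition}\label{prop:shapley}
  Under Shapley billing, each of the three games has a pure Nash
  equilibrium of efficiency at least $(N+1)/(2N)$.
\end{proposition}
\begin{proof}
  For a schedule $s$ and a set $Q$ of houses, let
  $L_{Q,d}=\sum_{i\in Q}\ell_{i,d}$ and
  $V_s(Q)=\sum_d\min(L_{Q,d},|Q|\,p_d)$. By linearity, the bill of
  $H_i$ is $D_i$ minus its Shapley value in $V_s$.

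  For a cooperative game $V$ with $m$ players, let $\overline V(q)$ be
  the average value of the coalitions of size $q$, and let
  $\Phi(V)=\sum_{q=1}^m\overline V(q)/q$. Hart and
  Mas-Colell~\cite{HM89} proved that the Shapley value of player $i$ is
  $\Phi(V)-\Phi(V^{-i})$, where $V^{-i}$ is the restriction of $V$ to
  the other players. As $V_s^{-i}$ does not depend on the choices of
  $H_i$, a schedule $s$ that maximises $\Phi(V_s)$ is an equilibrium of
  the blind game. It gives an equilibrium of the dynamic games as well,
  in which each house follows $s$ whatever it observes.

  Consider any schedule, a slot with $L_d>0$, and a uniformly random
  set $Q$ of size $q$. Then $\Exp[L_{Q,d}]=qL_d/N$, and
  \[\min(L_{Q,d},qp_d)\geq\frac qN\min(L_{Q,d},Np_d)
    \geq\frac qN\cdot\frac{L_{Q,d}}{L_d}\,\min(L_d,Np_d).\]
  Taking expectations gives $\overline V(q)\geq(q/N)^2\,W$, and
  Jensen's inequality gives $\overline V(q)\leq(q/N)\,W$. So
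  $\frac{N+1}{2N}W\leq\Phi\leq W$ for every schedule. For the maximiser
  $s$, we conclude that
  $W(s)\geq\Phi(V_s)\geq\Phi(V_{s^*})\geq\frac{N+1}{2N}W^*$.
\end{proof}

\begin{table}[ht]
  \centering\small
  \begin{tabular}{|l|l||c|c|}
    \hline
    Tariff & Sellers & On every instance & On some instance\\\hline\hline
    $\phi_0$ & paid at the buyers' price & $\geq1/(2N)$ & $<8/N$\\\hline
    any uniform tariff & unpaid & $\geq1/N$ & $<3/N$\\\hline
    any uniform tariff & paid in any sound way & $\geq1/N$ & $<2/\sqrt N$\\\hline
    \multicolumn{2}{|l||}{Shapley billing} & $>1/2$ & \\\hline
  \end{tabular}
  \caption{Efficiency of the best pure Nash equilibrium of the
    round-robin game, for $N\geq8$.}
  \label{table}
\end{table}

Table~\ref{table} collects the bounds. The first two rows are tight up
to constant factors. We do not know the right order of magnitude in the
third row, even for $\phi_0$ when sellers receive $P_{in}$ for the
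energy that their neighbours actually use. In a sparse chain, an
entrant may then be willing to attract the large task, because it earns
from the later entrants that this sets free. Dense chains remove that
motive, at the cost of the square root.

\end{document}
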